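# The Published LegoNE Building Blocks Cannot Certify a 1/2-Approximate Nash Equilibrium for Three Players

Claude

*Autonomous unpublished manuscript*

## Abstract

LegoNE composes algorithms for approximate Nash equilibria from building blocks and derives their worst-case guarantees from the specifications of those blocks. A search over such programs was reported to improve the three-player guarantee from $0.6+\delta$ to $0.5+\delta$. We ask what the published library can certify when programs of any fixed length are allowed. We prove that it certifies no three-player guarantee below $23/45>0.511$, so the reported guarantee does not follow from the specifications. For programs that solve no zero-sum games and compute stationary points for only one pair of players, the bound rises to $13/22>0.590$. We also prove that the classical extension technique is exactly optimal among programs that combine best responses and mixing with a black-box solver for $k$ players, the others being held fixed. Finally, for fixed $k$, even the whole library together with exact $k$-player solvers certifies only $1-(1+o(1))/r$ for $r$ players. These bounds concern what the specifications imply. They are not hardness results for general polynomial-time algorithms.

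## Introduction

Exact Nash equilibria are PPAD-hard to compute [1, 2], which has led to a long search for polynomial-time approximate Nash equilibrium (ANE) algorithms. Most of these algorithms draw on a few operations. With two players and payoffs in $[0,1]$, best responses give regret $1/2$ [3], and an auxiliary zero-sum game gives $0.382$ [4]. Stationary points of the maximum regret give $0.3393+\delta$ [5] and $1/3+\delta$ [6], where $\delta>0$ is an arbitrarily small constant. The *extension technique* [4, 7, 8] adds one player at the cost of replacing a guarantee $\epsilon$ by $1/(2-\epsilon)$. It turns $1/3+\delta$ into $0.6+\delta$ for three players.

Li, Li and Deng [9] made these operations into a programming language, LegoNE. Each block has a logical specification, and an analyzer computes a program's guarantee from the specifications alone. They report that a large language model (LLM) found a three-player program with guarantee $0.5+\delta$. The extension technique reaches $1/2$ only from an exact two-player equilibrium, so they conclude that the program escapes that technique. Later papers cite the bound as established [10, 11, 12].

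The analyzer examines one program at a time. Once the language is fixed, however, one can ask about all programs together: **how far beyond the extension technique can any composition of these blocks go?** Known lower bounds do not answer this. They concern small supports [7, 8, 13] or individual algorithms [14], whereas the blocks solve linear programs and can be composed without restriction.

We prove three limits on such compositions. First, no program over the published library reaches $1/2$ for three players, which contradicts the reported certificate. Second, the extension technique is the best way to combine best responses with a black-box solver that holds the other players fixed. Third, for many players, the library cannot improve the leading term of the extension technique, even with exact solvers for a bounded number of players. The proofs use explicit finite games and need no computer assistance.

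## Results

### A Barrier for the LegoNE Library

The *published library* consists of the blocks listed in the appendix of [9] and those supplied to the LLM there. Its search blocks are `Random`, `BestResponse`, `MaxPayoff`, `ZeroSumNE` and `StationaryPoint`. It also has branching and the mixing blocks `UniformMixing` (or `EqMix`) and `OptimalMixing`.

A *program* makes a number of search calls that is bounded independently of the game. As in LegoNE, it has *guarantee* $\epsilon$ if it returns an $\epsilon$-ANE in every game, for all block outputs that meet the specifications. The Methods give the formal definitions.

**Theorem 1.** *Let $2\le p\le r$. Consider an $r$-player program over the published library whose calls to `StationaryPoint` and `ZeroSumNE` act on pairs from a fixed set of $p$ players. Its guarantee is at least*
$$1-\frac{1}{r-p+p/\Theta},\qquad \Theta=\frac{22}{15}.$$
*If the program does not call `ZeroSumNE`, the same holds with $\Theta=18/13$.*

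The case $p=r$ covers every program over the library. Table 1 lists the values for two and three players.

| Players | Pairs used | Whole library | Without `ZeroSumNE` | Known program |
|---|---|---|---|---|
| 2 | the only pair | $4/15\approx0.2667$ | $4/13\approx0.3077$ | $1/3+\delta$ |
| 3 | one fixed pair | $15/26\approx0.5769$ | $13/22\approx0.5909$ | $3/5+\delta$ |
| 3 | all pairs | $23/45\approx0.5111$ | $7/13\approx0.5385$ | $3/5+\delta$ |

**Table 1. Lower bounds for programs of any fixed length.** The last column is the algorithm of [6] and its extension. Neither uses `ZeroSumNE`.

**The Reported Three-Player Algorithm.** According to [9], the discovered algorithm is composed from the published library. Whatever its structure, Theorem 1 shows that the specifications do not imply a guarantee of $0.5+\delta$ for any $\delta<1/90$.

The description in [9] names the blocks `BestResponse`, `EqMix`, `OptimalMixing` and `StationaryPoint3`, the last of which acts on players 1 and 2. Any program made of these blocks and `Random` has guarantee at least $13/22$. It can therefore improve on $3/5$ by at most $1/110$.

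**Idea of the Construction.** Every action has a level. The basic action pays its owner $1$ when it is the highest in the profile, and leaves everyone else with $0$. Each player can then earn $1$ by moving up, although the players together earn only $1$.

On its own, this game does not defeat the two-player blocks, which would jump to the highest levels. We therefore add, at every level, actions that form stationary points and saddle points against all deviations. These actions are designed to help the players very little. Each call can now be answered a few levels above its inputs, so no program of bounded length reaches the top.

### Optimality of the Extension Technique

**Black-Box Solvers.** LegoNE models its three-player baseline by treating a two-player algorithm as a single block. More generally, let $\mathsf{Solve}_{k,\epsilon}$ take any set of $k$ players and strategies for the others. It returns strategies that give each of the $k$ players regret at most $\epsilon$. The extension technique calls this block once. Further calls, even on different and overlapping sets, give no advantage.

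**Theorem 2.** *Let $2\le k\le r$ and $0\le\epsilon\le1-1/k$. Among $r$-player programs made of $\mathsf{Solve}_{k,\epsilon}$, `Random`, `BestResponse`, `MaxPayoff`, mixing and branching, the best guarantee is exactly*
$$1-\frac{1}{r-k+1/(1-\epsilon)}.$$
*The extension technique attains it.*

For example, the best three-player guarantee of such a program is exactly $3/5$ with a two-player $1/3$-solver, and exactly $1/2$ with an exact two-player solver.

**Many Players.** For large $r$, Theorem 1 leaves room for a guarantee $1-c/r$ with a constant $c>1$. The next theorem excludes this, even for a stronger library.

**Theorem 3.** *Fix $k\ge2$, and add the exact solvers $\mathsf{Solve}_{k',0}$ for all $k'\le k$ to the published library. Every $r$-player program over these blocks has guarantee at least*
$$1-\frac1r-O_k\!\left(\frac{\sqrt{\log r}}{r^{3/2}}\right).$$

Best responses and mixing already achieve $1-1/r$ [7, 8]. The optimal guarantee is therefore $1-(1+o(1))/r$, with or without the exact solvers.

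## Discussion

The bad execution in Theorem 1 takes place in an actual game. It thus gives a feasible point of value at least $23/45$ in any sound compilation of a three-player program over the published specifications. We have not examined the code of [9] and do not know where the discrepancy arises. One possibility is the final step, which solves a nonconvex maximization problem numerically. A local maximum would understate the guarantee.

The theorems do not exclude a polynomial-time $1/2$-ANE algorithm for three players. Nor do they exclude better behavior from a particular implementation of the blocks, for example one with carefully chosen starting points. A proof of either would need new blocks, stronger specifications, or a number of calls that grows with the game. Recent progress is consistent with this: Li and Li [10] use an additional block, and Tang, Ding and Fang [11] update all players jointly.

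We have not determined the exact three-player value of the whole library. It lies between $23/45$ and $3/5$. Table 1 shows that any program with guarantee below $0.59$ must use zero-sum games or stationary points for more than one pair.

## Methods

### Background

There are $r$ players with finite action sets and payoffs $u_i\in[0,1]$. For a mixed profile $\mathbf x=(x^1,\dots,x^r)$, write
$$f_i(\mathbf x)=\max_{z^i}u_i(z^i,\mathbf x^{-i})-u_i(\mathbf x),\qquad f(\mathbf x)=\max_i f_i(\mathbf x).$$
The profile is an $\epsilon$-ANE if $f(\mathbf x)\le\epsilon$.

### Building Blocks and Programs

A search block receives strategies for some players, whom we call *frozen*, and returns strategies for others. We omit the frozen strategies from the notation.

- `Random` has no input and returns an arbitrary strategy for one player. Its specification in [9] is empty.
- `MaxPayoff` maximizes a combination $\sum_k c_ku_k$ over the strategies of the unfrozen players. This block is described only informally in [9], so we allow any coefficients and any frozen set. `BestResponse` is a special case.
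- `ZeroSumNE` returns a saddle point of $\sum_kc_ku_k$ between two players $i$ and $j$. The combination may include payoffs of frozen players.
- `StationaryPoint` returns $x^i,x^j,y^i,y^j$ for two players $i$ and $j$. Here $f_i(x^i,x^j)=f_j(x^i,x^j)$, the strategy $y^i$ is a best response to $x^j$, and $y^j$ is a best response to $x^i$. Moreover, for some $\rho\in[0,1]$ and all $z^i,z^j$,

$$
\begin{aligned}
f_i(x^i,x^j)\le{}&\rho\,\big[u_i(y^i,z^j)-u_i(z^i,x^j)-u_i(x^i,z^j)+u_i(x^i,x^j)\big]\\
&+(1-\rho)\big[u_j(z^i,y^j)-u_j(z^i,x^j)-u_j(x^i,z^j)+u_j(x^i,x^j)\big].
\end{aligned}\tag{1}
$$

A program makes at most $N$ search calls, with $N$ independent of the game. Every strategy that it passes to a block or returns is a convex combination of earlier outputs for that player. Its choices of blocks, coefficients and mixing weights may depend in any way on the game and on earlier outputs. This covers branching and all the mixing blocks.

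Our outputs meet the specifications exactly, so they also meet the versions with an error $\delta$.

### From Games with Levels to Lower Bounds

In each game below, actions carry levels in $\{1,\dots,T\}$. The *height* of a collection of mixed strategies is the largest level in their supports.

**Lemma 4.** *Suppose that, for some integer $d\ge1$ and every $T\ge d$, there is a game with two properties.*

- *Closure: for $0\le t\le T-d$, each permitted search call with inputs of height at most $t$ has a valid output of height at most $t+d$.*
- *Regret: every profile of height at most $T-d$ has $f\ge\epsilon$.*

*Then no program using the permitted calls has guarantee below $\epsilon$.*

*Proof.* Take $T=d(N+1)$ and answer each call by closure. Mixing does not increase height, so the returned profile has height at most $dN=T-d$. ∎

Appendices A, B and C construct such games for Theorems 1, 2 and 3.

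## Related Work

**Algorithms and Automated Analysis.** LegoNE [9] builds on the search-and-mix framework of Deng, Li and Li [15]. Li and Li [10] obtained about $0.30954+\delta$ for two players using an additional block, `SimpleMixing`, which our theorems do not cover. Tang, Ding and Fang [11] obtained $1-c/r$ for every fixed $c<c_\star\approx1.5867$ and all large $r$. They also observe that repeated extension cannot change the coefficient of $1/r$. Theorem 3 proves this limitation for every program over the library, and so separates their algorithm from all such programs.

**Lower Bounds for Restricted Algorithms.** Feder, Nazerzadeh and Saberi [13] proved that small supports cannot beat $1/2$ for two players. The multiplayer version, with $1-1/r$, is in [7, 8]. We borrow their comparison between a bounded total payoff and a large deviation payoff.

Chen, Deng, Huang, Li and Li [14] proved that the analyses in [5, 6] are tight by designing games around a prescribed stationary point and dual solution. We use that idea too, but our games must withstand every later call as well. Revealing a few levels per call is a standard device in oracle lower bounds [16].

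**Computational Hardness.** Under the exponential time hypothesis for PPAD, polynomial time does not suffice for some constant error with two players [17]. The same holds for any constant error below $1$ with sufficiently many players [12]. These results apply to all algorithms, but they do not decide whether $1/2$ is attainable for three players.

## References

1. C. Daskalakis, P. W. Goldberg, C. H. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM J. Comput.* 39 (2009).
2. X. Chen, X. Deng, S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *J. ACM* 56 (2009).
3. C. Daskalakis, A. Mehta, C. H. Papadimitriou. A note on approximate Nash equilibria. *WINE* (2006).
4. H. Bosse, J. Byrka, E. Markakis. New algorithms for approximate Nash equilibria in bimatrix games. *Theoret. Comput. Sci.* 411 (2010).
5. H. Tsaknakis, P. G. Spirakis. An optimization approach for approximate Nash equilibria. *WINE* (2007).
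6. A. Deligkas, M. Fasoulakis, E. Markakis. A polynomial-time algorithm for 1/3-approximate Nash equilibria in bimatrix games. *ACM Trans. Algorithms* 19 (2023).
7. P. Briest, P. W. Goldberg, H. Röglin. Approximate equilibria in games with few players. arXiv:0804.4524 (2008).
8. S. Hémon, M. de Rougemont, M. Santha. Approximate Nash equilibria for multi-player games. *SAGT* (2008).
9. H. Li, D. Li, X. Deng. Discovering expert-level Nash equilibrium algorithms with large language models. arXiv:2508.11874 (2025).
10. D. Li, H. Li. A simple algorithm breaking the 1/3 barrier for approximate Nash equilibria in bimatrix games. arXiv:2610.05317 (2026).
11. J. Tang, S. Ding, C. Fang. Breaking the one-player extension barrier: history-aware repair for multiplayer approximate Nash equilibria. arXiv:2611.06076 (2026).
12. X. Deng, N. Li, Z. Wang, J. Zhang. Hardness amplification for approximate Nash equilibrium with constantly many players. arXiv:2610.25608 (2026).
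13. T. Feder, H. Nazerzadeh, A. Saberi. Approximating Nash equilibria using small-support strategies. *EC* (2007).
14. Z. Chen, X. Deng, W. Huang, H. Li, Y. Li. On tightness of Tsaknakis–Spirakis descent methods for approximate Nash equilibria. arXiv:2107.01471 (2021).
15. X. Deng, D. Li, H. Li. The search-and-mix paradigm in approximate Nash equilibrium algorithms. arXiv:2310.08066 (2023).
16. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley (1983).
17. A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS* (2016).

## A. The Barrier for the Published Library

The proof of Theorem 1 has three steps.

- We define a game whose payoffs depend on at most two of the actions played.
- We show that every block can be answered at most $r$ levels above its inputs.
- We bound a weighted sum of the quantities $1-f_i$ for all profiles below the top level.

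### A.1 The Game

Let $P$ be the set of $p$ players on which the two-player blocks may act. Put $v=4/15$ and $\kappa=7/15$, and define $R_n,C_n,V_n$ by the following table.

| $n$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $60R_n$ | 0 | 8 | 12 | 16 |
| $60C_n$ | 0 | 10 | 17 | 28 |
| $60V_n$ | 16 | 34 | 45 | 60 |

These numbers satisfy
$$R_n\le C_n,\qquad V_n=R_n+C_n+v,\qquad (R_3,C_3)=(v,\kappa),\qquad 1+\kappa=2-2v=\tfrac{22}{15}.\tag{2}$$
For $n=1,2,3$ they also satisfy
$$\frac{C_n-C_{n-1}}{R_n-R_{n-1}}\ \ge\ \frac{R_n+v}{\kappa-R_n},\tag{3}$$
since the left sides are $\frac54,\frac74,\frac{11}4$ and the right sides are $\frac65,\frac74,\frac83$.

**Actions.** An action of player $i$ at level $\ell$ has *position* $(\ell,i)$. Positions are ordered lexicographically, so no profile has ties. At every level there are three kinds of action.

- Every player has one *responder* for each function from positions to $\{X,W\}$. The values of this function are its *guesses*.
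- Every $i\in P$ has two *letters*, $X$ and $W$, for each *partner* $j\in P\setminus\{i\}$.
- Every $i\in P$ has a *claim* $Z_n^k$ for each partner $j\in P\setminus\{i\}$, each $n\in\{0,1,2,3\}$ and each $k\in P\cup\{0\}$.

Responders have no partner. Letters will answer `StationaryPoint`, and claims will answer `ZeroSumNE`. For programs without `ZeroSumNE`, we delete all claims from the game.

**Live Actions.** In a pure profile, the highest action is *live*. The second highest is also live if its partner is the owner of the highest. No other action is live. In particular, a live responder is always the highest action.

**Payoffs.** Let $e_k$ be the $k$th unit vector, with $e_0=0$. The live actions determine the payoff vector as follows. Players not mentioned receive $0$.

1. *A responder of $j$ alone* gives $e_j$.
2. *A letter of $i$ and a responder of $j$.* The payoffs depend on whether the responder's guess at the letter's position is right. The pair $13(u_i,u_j)$ is:

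   | Letter | Right guess | Wrong guess |
   |---|---|---|
   | $X$ | $(0,13)$ | $(0,10)$ |
   | $W$ | $(5,13)$ | $(8,10)$ |

3. *Letters of $i$ and $j$, each having the other player as partner.* The pair $13(u_i,u_j)$ is $(9,9)$ for $(X,X)$, $(13,0)$ for $(W,X)$, $(0,13)$ for $(X,W)$, and $(8,8)$ for $(W,W)$.
4. *A letter alone, or two letters not covered by rule 3,* give $0$.
5. *A claim $Z_n^k$ and a responder of $j$* give $V_ne_j+\kappa e_k$ if $k\ne j$, and $e_j$ if $k=j$.
6. *Two claims $Z_n^k$ and $Z_m^l$ with $n\ge m$* give $R_ne_k+C_ne_l$ if $m=0$, and $R_n(e_k+e_l)$ if $m\ge1$.
7. *A claim $Z_n^k$, alone or with a letter,* gives $R_ne_k$.

These cases are exhaustive, and all payoffs lie in $[0,1]$. When the highest action belongs to a player in $P$, the payoff vector is supported on $P$.

### A.2 Answering the Building Blocks

Throughout this subsection, the frozen strategies have height at most $t\le T-r$. We answer `Random` at level $1$.

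**Lemma A.1.** *`MaxPayoff`, and hence `BestResponse`, has a valid output of height at most $t+r$.*

*Proof.* By multilinearity there is a pure maximizer. Let $\ell_1<\dots<\ell_m$ be its distinct levels above $t$, so that $m\le r$. Move the actions at level $\ell_h$ to level $t+h$. Give each moved responder, at position $(t+h,i)$, the guess that it had at $(\ell_h,i)$, and keep its guesses at levels up to $t$.

Against every pure profile in the frozen supports, the order of the actions is unchanged. So is every guess that is consulted, since a responder consults only positions below its own. Hence all payoffs are unchanged. ∎

The next two lemmas use the following observation.

> **(L)** Suppose $i$ plays an action at level $t+1$ with partner $j$, and all players other than $i,j$ play at levels at most $t$. Then $i$'s action is live whatever $j$ plays. The other live action, if there is one, does not depend on which such action $i$ chose. If it is a responder, it belongs to $j$.

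Indeed, $i$'s action is either the highest, or second to the action of its partner.

**Lemma A.2.** *For $i,j\in P$, `StationaryPoint` has a valid output of height $t+1$.*

*Proof.* Let $x^i,x^j$ be the letters $X$ and $y^i,y^j$ the letters $W$, all at level $t+1$ and with the other player as partner. By rule 3, both players earn $9/13$ at $(x^i,x^j)$, and either one earns $1$ by switching to $W$. So $y^i,y^j$ are best responses and $f_i=f_j=4/13$.

For (1), define
$$D_i(z^j)=u_i(y^i,z^j)-u_i(x^i,z^j)-u_j(x^i,z^j),$$
and define $D_j(z^i)$ symmetrically. We show that $D_i\ge-5/13$. By linearity, we may take $z^j$ and the frozen strategies to be pure. By (L), it suffices to go through the possibilities for the other live action.

| Other live action | $13D_i$ |
|---|---|
| a responder guessing $X$ at $(t+1,i)$ | $8-0-13=-5$ |
| a responder guessing $W$ at $(t+1,i)$ | $5-0-10=-5$ |
| $j$'s letter $X$ with partner $i$ | $13-9-9=-5$ |
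| $j$'s letter $W$ with partner $i$ | $8-0-13=-5$ |
| any other letter, or none | $0$ |
| a claim $Z_n^k$ | at least $-13R_n\ge-52/15>-5$ |

In the last row, both letters lead to the payoff vector $R_ne_k$, so the two $u_i$ terms cancel.

Likewise $D_j\ge-5/13$. With $\rho=1/2$, the right side of (1) equals
$$\tfrac12\left(D_i(z^j)+D_j(z^i)+\tfrac{18}{13}\right)\ge\tfrac4{13}.\qquad∎$$

**Lemma A.3.** *For $i,j\in P$, `ZeroSumNE` has a valid output of height $t+1$ in the game with claims.*

*Proof.* Let $i$ maximize and $j$ minimize $U=\sum_kc_ku_k$. Put $c_0=0$. Choose $k^+$ and $k^-$ that maximize and minimize $c_k$ over $P\cup\{0\}$, and set $a=c_{k^+}\ge0$ and $b=-c_{k^-}\ge0$. By negating $U$ and exchanging the two players if necessary, we may assume $a\ge b$.

Choose $n\in\{0,1,2,3\}$ to maximize $aR_n-bC_n$, and call the maximum $h$. Comparison with $n=0$ gives $h\ge0$. Let $i$ play $Z_n^{k^+}$ and $j$ play $Z_0^{k^-}$, both at level $t+1$ and with the other player as partner. We show that each action secures $h$ against every action of the opponent and every pure frozen profile. We again use (L) and consider the other live action.

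*The action of $j$ ensures $U\le h$.*

- With a letter or no other live action, $U=0$.
- With a claim of index $m$, rule 6 gives $U\le aR_m-bC_m\le h$.
- With a responder and $k^-=i$, we have $U=-b\le0$.
- With a responder and $k^-\ne i$, we have $U\le av-b\kappa=aR_3-bC_3\le h$.

*The action of $i$ ensures $U\ge h$.*

- With a letter or no other live action, $U=aR_n\ge h$.
- With a claim of index $0$, we have $U\ge aR_n-bC_n=h$.
- With a claim of index $m\ge1$ and $n=0$, we have $U\ge aC_m-bR_m\ge0=h$.
- With a claim of index $m\ge1$ and $n\ge1$, we have $U\ge(a-b)\max\{R_n,R_m\}\ge(a-b)R_n\ge h$.
- With a responder and $k^+=j$, we have $U=a\ge h$.
- With a responder and $k^+\ne j$, (2) gives
$$U-h\ge a\kappa-bV_n-h=a(\kappa-R_n)-b(R_n+v).$$
For $n=0$ this is nonnegative, because $a\ge b$ and $\kappa\ge v$. For $n\ge1$, the choice of $n$ gives $a(R_n-R_{n-1})\ge b(C_n-C_{n-1})$, so it is nonnegative by (3).

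The two actions therefore form a saddle point. ∎

### A.3 Regret Below the Top Level

**Lemma A.4.** *Let $\Theta=22/15$ in the game with claims and $\Theta=18/13$ in the game without them. Every profile $\mathbf x$ of height less than $T$ satisfies*
$$\sum_{j\notin P}\big(1-f_j(\mathbf x)\big)+\frac1\Theta\sum_{j\in P}\big(1-f_j(\mathbf x)\big)\le1.\tag{4}$$

*Proof.* We first choose a deviation $\beta_j$ for each player $j$. It is a responder at level $T$. At position $(\ell,i)$, it guesses whichever of $i$'s two letters with level $\ell$ and partner $j$ has the larger probability under $x^i$. The guess is arbitrary if there is a tie or there are no such letters.

For a pure profile $\mathbf s$ drawn from $\mathbf x$, put
$$\sigma_j(\mathbf s)=u_j(\mathbf s)+\big[1-u_j(\beta_j,\mathbf s^{-j})\big].$$
Then $1-f_j(\mathbf x)\le\mathbb E\,\sigma_j$. We call the bracket the *shortfall* of $j$.

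The shortfall is zero unless the highest action in $\mathbf s^{-j}$ has partner $j$. Such an action is live in $\mathbf s$. So shortfalls are caused only by live actions, and each live action causes one only for its partner. A claim $Z_n^k$ causes a shortfall of at most $1-V_n$. A letter causes $3/13$ if the deviation guesses it wrongly, and $0$ otherwise.

Now condition on all of $\mathbf s$ except the choice between $X$ and $W$ by the players who play letters. This fixes which actions are live, and the remaining choices are independent. If a letter is $W$ with conditional probability $q$, its expected shortfall is $\frac3{13}\mu(q)$, where $\mu(q)=\min\{q,1-q\}$.

Let $S$ be the conditional expectation of $\sum_j\sigma_j$. We bound $S$ under each payoff rule.

1. Here $S=1$.
2. Here $13S\le13(1-q)+18q+3(1-q)\le18$.
3. If the two letters are $W$ with probabilities $q$ and $q'$, then
$$13S=13+5(1-q)(1-q')+3qq'+3\mu(q)+3\mu(q').$$
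This function is symmetric, and it is affine in each variable on each quarter of the unit square. Its maximum is thus attained with $q,q'\in\{0,\frac12,1\}$. At $(0,0)$, $(0,\frac12)$, $(0,1)$, $(\frac12,\frac12)$, $(\frac12,1)$ and $(1,1)$, its values are $18,17,13,18,16$ and $16$.
4. Here $S\le3/13$.
5. If $k\ne j$, then $S\le V_n+\kappa+(1-V_n)=22/15$. If $k=j$, there is no shortfall and $S=1$.
6. The payoffs sum to at most $R_n+C_n$, and $V_m\ge v$. So by (2),
$$S\le R_n+C_n+(1-V_n)+(1-v)=2-2v=22/15.$$
7. Here $S\le R_n+(1-V_n)+\frac3{26}\le1-v+\frac3{26}<1$.

Only rules 1–4 occur in the game without claims, so $S\le\Theta$ in both games.

If the owner of the highest action is in $P$, all payoffs and shortfalls belong to players in $P$. If the owner is some $j\notin P$, its responder is the only live action and $\sigma(\mathbf s)=e_j$. In both cases, the conditional expectation of $\sum_{j\notin P}\sigma_j+\Theta^{-1}\sum_{j\in P}\sigma_j$ is at most $1$. Averaging gives (4). ∎

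*Proof of Theorem 1.* Lemmas A.1–A.3 give closure with $d=r$. Since $1-f\le1-f_j$ for every $j$, Lemma A.4 gives $(1-f)(r-p+p/\Theta)\le1$ for every profile of height at most $T-r$. Lemma 4 completes the proof. ∎

## B. Black-Box Solvers

Put $\tau=1-\epsilon$, so that $1/k\le\tau\le1$.

### B.1 The Game

There are $L=r+\binom rk$ sets of players of size $1$ or $k$. Label the levels cyclically by these sets, and write $K_\ell$ for the label of level $\ell$. The actions of player $i$ are the levels $\ell$ with $i\in K_\ell$.

Let $\ell$ be the highest level in a pure profile. If all members of $K_\ell$ play $\ell$, each of them receives $1$ when $|K_\ell|=1$, and $\tau$ when $|K_\ell|=k$. All other payoffs are $0$.

**Lemma B.1.** *Every mixed profile has $\min_iu_i\le1/(r-k+1/\tau)$.*

*Proof.* Let $g=k\tau-1\in[0,k-1]$. For a random pure profile, define
$$M_\ell=\Pr[\text{all levels are at most }\ell],\qquad G_\ell=\mathbb E\Big[\Big(\sum_iu_i-1\Big)\mathbf 1\{\text{all levels are at most }\ell\}\Big].$$
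Total payoffs never exceed $1+g$, so $G_\ell\le gM_\ell$.

For a level with $|K_\ell|=k$, let $w_\ell$ be the probability that $\ell$ is the highest level and all of $K_\ell$ play it. Let $w$ be the largest $w_\ell$. We prove $G_\ell\le gw$ by induction, starting from $G_0=0$.

If $|K_\ell|=1$, then $G_\ell=G_{\ell-1}$. If $|K_\ell|=k$, then
$$G_\ell=G_{\ell-1}+gw_\ell-\sum_{\emptyset\ne A\subsetneq K_\ell}\pi_A,$$
where $\pi_A$ is the probability that the members of $A$ play $\ell$ and everyone else plays lower. By independence, $\pi_A\,\pi_{K_\ell\setminus A}=w_\ell M_{\ell-1}$. Pairing each set with its complement gives
$$\sum_A\pi_A\ge(2^k-2)\sqrt{w_\ell M_{\ell-1}}\ge g\min\{w_\ell,M_{\ell-1}\}.$$
If $w_\ell\le M_{\ell-1}$, it follows that $G_\ell\le G_{\ell-1}$. Otherwise $G_\ell\le gM_{\ell-1}+gw_\ell-gM_{\ell-1}\le gw$. This completes the induction, and so $\sum_iu_i\le1+gw$.

Let $\lambda=\min_iu_i$ and $m=\max\{\lambda,\tau w\}$. The $k$ players in the label of a level attaining $w$ each earn at least $m$. Hence
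$$(r-k)\lambda+km\le1+gw\le1+(k-1/\tau)m.$$
Since $m\ge\lambda$, this gives $(r-k+1/\tau)\lambda\le1$. ∎

### B.2 Completing the Proof

*Proof of Theorem 2.* We apply Lemma 4 with $d=rL$. For closure, let the inputs have height at most $t$.

- Answer `Random` with the player's lowest action.
- Answer $\mathsf{Solve}_{k,\epsilon}$ on a set $K$ with the first level above $t$ that has label $K$. Each member earns $\tau$ and so has regret at most $\epsilon$.
- For `MaxPayoff`, take a pure maximizer. Move its $h$th distinct level above $t$ to the level in $(t+(h-1)L,\,t+hL]$ with the same label. This preserves all payoffs against the frozen strategies.

Against a profile of height at most $T-d$, player $i$ earns $1$ by moving to a higher level labelled $\{i\}$. Thus $f=1-\min_iu_i$, and Lemma B.1 gives the lower bound.

For the upper bound, we recall the extension technique [4, 7, 8]. Freeze $r-k$ players arbitrarily, call the solver on the rest, and then release the frozen players one at a time. Suppose the unfrozen players have regret at most $\alpha$. The next player keeps its strategy with probability $\theta=1/(2-\alpha)$ and otherwise plays a best response. Its regret is at most $\theta$, and the earlier players have regret at most $\theta\alpha+1-\theta=\theta$. Since $1/(1-\theta)=1+1/(1-\alpha)$, the stated guarantee follows after $r-k$ steps. ∎

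## C. Many Players

### C.1 The Game

An action of player $i$ is a triple $(\ell,J,b)$. Here $\ell$ is a level, $J$ is a set of at most $k-1$ opponents, and $b\in\{0,1\}$. Player $i$ receives $b$ if every opponent outside $J$ plays a level strictly below $\ell$. Otherwise it receives $0$.

**Lemma C.1.** *This game has the closure property, with $d=r$, for all the blocks in Theorem 3.*

*Proof.* Let the inputs have height at most $t$. Answer `Random` at level $1$. Payoffs depend on levels only through their order, so `MaxPayoff` is answered by lowering levels as in Lemma A.1.

For a solver call on a set $K$, let each $i\in K$ play $(t+1,K\setminus\{i\},1)$. Each of them earns $1$ and has regret $0$. The same actions answer `StationaryPoint` for $K=\{i,j\}$, with $y^i=x^i$ and $y^j=x^j$. Indeed, the brackets in (1) reduce to $1-u_i(z^i,x^j)\ge0$ and $1-u_j(x^i,z^j)\ge0$.

For `ZeroSumNE`, restrict $i$ to its actions of level at most $t$ and the two actions $(t+1,\{j\},b)$. Restrict $j$ in the same way. Consider any action $\alpha$ of $i$ above level $t$, played against a restricted action of $j$ and the frozen strategies.

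Replacing $\alpha$ by $(t+1,\{j\},b)$ changes no other player's payoff. This is because each other player is either strictly below $i$ in both cases, or has $i$ in its set $J$. The replacement makes $i$'s own payoff exactly $b$. So for one value of $b$, determined by the sign of $c_i$ and the role of $i$, it is at least as good as $\alpha$ in the zero-sum game. The same holds for $j$. A mixed saddle point of the restricted game is therefore a saddle point of the full game. ∎

### C.2 Bounding the Smallest Payoff

**Lemma C.2.** *For $0<\eta<1$ and an integer $m$ with $k\le m\le r$, every mixed profile satisfies*
$$\min_iu_i\le(1-\eta)^{m-k}+\frac{(1-\eta)^{1-k}}{r-m+1}.$$

*Proof.* Let $t$ be the largest level for which at least $m$ players each play level $t$ or higher with probability more than $\eta$. It exists because $t=1$ qualifies. Call a player *light* if it plays above $t$ with probability at most $\eta$. By the choice of $t$, at least $r-m+1$ players are light.

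Let a light player $i$ play $(\ell,J,b)$.

If $\ell\le t$, then at least $m-k$ of the $m$ players above lie outside $J\cup\{i\}$. All of these must play below $t$ for $i$ to be paid. So this action earns at most $(1-\eta)^{m-k}$.

If $\ell>t$, the action earns at most the probability that all light players outside $J\cup\{i\}$ play below $\ell$. Independently, the light players in $J$ all play below $\ell$ with probability at least $(1-\eta)^{k-1}$. So the action earns at most $(1-\eta)^{1-k}$ times the probability that every other light player plays below $\ell$.

Let $\pi_i$ be the probability that $i$ is strictly highest among the light players. Averaging over $i$'s action gives
$$u_i\le(1-\eta)^{m-k}+(1-\eta)^{1-k}\pi_i.$$
The $\pi_i$ sum to at most $1$, so one of them is at most $1/(r-m+1)$. ∎

*Proof of Theorem 3.* For large $r$, take $\eta=\sqrt{(\ln r)/r}$ and $m=k+\lceil2\sqrt{r\ln r}\,\rceil$. The first term in Lemma C.2 is at most $r^{-2}$, and the second is $1/r+O_k(r^{-3/2}\sqrt{\log r})$. Against a profile of height less than $T$, every player earns $1$ by playing $(T,\emptyset,1)$. Hence $f=1-\min_iu_i$ for such profiles. Lemma C.1 and Lemma 4 complete the proof. ∎
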